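# The Sample Complexity of SP Voting with Partial Preferences: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many voters the *surprisingly popular* (SP) algorithm needs to recover the true order of $k$ out of $m$ alternatives under a concentric mixture of Mallows models. The main theorem of Hosseini, Mandal and Puhan [HMP24] asserts that a sample size proportional to $\sqrt{\log(2k/\delta)}$ gives error probability at most $\delta$. That theorem is false, so it cannot be proved as stated. It fails for every admissible choice of parameters, whichever aggregation rule is used. We prove a corrected theorem with the same model, algorithm and conclusion. The sample size is larger, and the identifiability assumption is no longer needed. The proof consists of one bijection, one identity and one Chernoff bound. Finally, we show that each factor of the corrected sample size is needed.

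## 1 Introduction

A crowd can be wrong even when some of its members know the answer. The SP algorithm of Prelec, Seung and McCoy [PSM17] addresses this by collecting from each person a *vote* and a *prediction* of the other votes. It favors the answers that do better than predicted. Hosseini et al. [Hos+21] adapted the method to rankings, and [HMP24] adapted it to voters who rank only a small subset of the alternatives.

The guarantee of [PSM17] concerns the limit of infinitely many voters. Theorem 1 of [HMP24] states a guarantee for finitely many. Its argument computes marginals of the Mallows mixture, bounds the scores from both sides, imposes an assumption to separate those bounds, and controls votes and predictions with separate estimates. This suggests two questions:

> *How many voters does the SP algorithm need on a subset of the alternatives? How little machinery is enough to prove it?*

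**Our Contributions.** We first show that no rule achieves the guarantee stated in [HMP24] (Proposition 1). We therefore do not prove that statement. In its place we prove Theorem 1, which corrects the sample size and removes the assumption.

The proof is contained in Appendices A.1 and A.2. It computes no Mallows marginal and estimates no conditional distribution. Instead, it writes each score as an average of ratios of counts and shows that the true ranking wins term by term.

We then give lower bounds that account for the larger sample size (Proposition 2). We also show that a bound independent of $m$, which was the aim of [HMP24], does hold when voters report their whole posterior (Proposition 3).

### 1.1 Related Work

**Surprisingly Popular Voting.** The model, the algorithm and the deduction of Corollary 1 come from [HMP24]. So does the plan of combining a separation lemma with multiplicative concentration. A sequel [HMP25] treats more than two groups of voters and gives a simpler identifiability condition. Its Lemma 5 again has a square-root dependence on $\log(1/\delta)$, which Proposition 1 excludes already for two groups. We know of no earlier correction. That the SP score divides the frequency of a vote by its prior probability is due to [PSM17], and the symmetry we use is the uniform-prior case of their argument.

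**Noisy Voting.** The Mallows model is from [Mal57], and its concentric mixtures are studied in [CI21]. Caragiannis, Procaccia and Shah [CPS16] analyze the sample complexity of voting rules under Mallows noise. Our bijection rests on the classical exchange property of the Kendall-Tau distance that they call *swap-increasing*, which we reprove. The rule in Proposition 3 turns out to be their *modal ranking* rule [CPS14]. Proposition 2(a) uses Le Cam's two-point method (see [Tsy09, Chapter 2]).

## 2 Model

Let $A$ be a set of $m$ alternatives, and fix $T\subseteq A$ of size $k\ge2$. We write $\mathcal L(\cdot)$ for the set of rankings and $d$ for the Kendall-Tau distance. The notation $\pi\triangleright\sigma$ means that $\pi\in\mathcal L(A)$ restricts to $\sigma\in\mathcal L(T)$. The ground truth is $\pi^\star$, and the goal is to find its restriction $\sigma^\star$ to $T$. As in the proofs of [HMP24], the prior on $\pi^\star$ is uniform. Logarithms are natural.

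**Votes.** Given $\pi^\star$, each of $n$ voters independently observes a ranking $\pi$ with probability
$$
\Pr\nolimits_s(\pi\mid\pi^\star)=p\,\frac{\phi_E^{d(\pi,\pi^\star)}}{Z(\phi_E,m)}+(1-p)\,\frac{\phi_{NE}^{d(\pi,\pi^\star)}}{Z(\phi_{NE},m)} .
$$
Here $Z(\phi,j)=\prod_{i=1}^{j}(1+\phi+\dots+\phi^{i-1})$ is the Mallows normalizing constant on $j$ alternatives. The fraction of experts is $p\in(0,1)$. The dispersions of experts and non-experts satisfy $0<\phi_E\le\phi_{NE}\le1$ and $\phi_E<1$. A vote is the restriction of the observed ranking to $T$, so its law is
$$
f(\sigma)=\Pr\nolimits_s(\sigma\mid\pi^\star)=\sum_{\pi\triangleright\sigma}\Pr\nolimits_s(\pi\mid\pi^\star).
$$

**Predictions.** Let $\Pr_s(\sigma\mid\tilde\sigma)$ be the average of $\Pr_s(\sigma\mid\pi)$ over all $\pi\triangleright\tilde\sigma$. Let $\Pr_g(\tilde\sigma\mid\sigma)$ be the posterior probability that $\sigma^\star=\tilde\sigma$ given a vote $\sigma$. A voter who votes $\sigma$ draws her prediction $\rho\in\mathcal L(T)$ from
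$$
g(\rho\mid\sigma)=\sum_{\tilde\sigma}\Pr\nolimits_g(\tilde\sigma\mid\sigma)\Pr\nolimits_s(\rho\mid\tilde\sigma).
$$
Given $\pi^\star$, the reports $(\sigma,\rho)$ are thus independent, with law $Q(\sigma,\rho)=f(\sigma)\,g(\rho\mid\sigma)$.

**The SP algorithm.** Let $N(\sigma,\rho)$ count the reports equal to $(\sigma,\rho)$, and let $N(\sigma)=\sum_\rho N(\sigma,\rho)$. Put $\widehat f(\sigma)=N(\sigma)/n$ and $\widehat g(\rho\mid\sigma)=N(\sigma,\rho)/N(\sigma)$. The algorithm returns a maximizer of
$$
\widehat V(\sigma)=\widehat f(\sigma)\sum_{\rho\in\mathcal L(T)}\frac{\widehat g(\rho\mid\sigma)}{\widehat g(\sigma\mid\rho)}. \tag{1}
$$
Our results on this algorithm hold however it treats ties and zero counts.

## 3 Analysis of Sample Complexity

We begin by recalling the statement at issue.

**Assumption 1** ([HMP24]).
$$
\Big(\frac p{1-p}\Big)^2\ge 2\Big(\frac{Z(\phi_{NE},m)}{Z(\phi_E,m)}\Big)^2Z(\phi_{NE},k)\,\phi_E^{\binom k2}.
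$$

**Claim** ([HMP24, Theorem 1]). *Under Assumption 1, the SP algorithm returns $\sigma^\star$ with probability at least $1-\delta$ whenever $n\ge k!\sqrt{10k\log(2k/\delta)/\mu}$, where*
$$
\mu=p\,\frac{Z(\phi_E,m-k)}{Z(\phi_E,m)}\,\phi_E^{\binom k2}+(1-p)\,\frac{Z(\phi_{NE},m-k)}{Z(\phi_{NE},m)}\,\phi_{NE}^{\binom k2}.
$$

Let $D=\binom k2+k(m-k)$ be the number of pairs of alternatives that meet $T$. Our bounds use two constants in $(0,1)$:
$$
\gamma=1-\phi_{NE}+\frac{p\,(\phi_{NE}-\phi_E)}{Z(\phi_E,k)},\qquad
\lambda=\frac{p\,\phi_E^{D}}{Z(\phi_E,k)}+\frac{(1-p)\,\phi_{NE}^{D}}{Z(\phi_{NE},k)}.
$$
The first is a lower bound on the relative lead of the true ranking, and the second is a lower bound on the probability of any vote. When $m=k$ we have $\lambda=\mu$.

**Proposition 1.** *Every rule that estimates $\sigma^\star$ from $n$ reports errs with probability at least $\lambda^n/2$, on average over $\pi^\star$. Hence, for every choice of parameters, the conclusion of the Claim fails for some $\delta\in(0,1)$.*

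The next theorem replaces the Claim. It does not require Assumption 1.

**Theorem 1.** *Fix any $\pi^\star$ and $\delta\in(0,1)$, and let $q=\min_{\sigma,\rho}Q(\sigma,\rho)$. Then $q\ge\lambda^2$, and the SP algorithm returns $\sigma^\star$ with probability at least $1-\delta$ whenever*
$$
n\ \ge\ \frac{48}{\gamma^2q}\,\log\frac{2(k!)^2}{\delta}.
$$

In particular, $O\big(k\log(k/\delta)/(\gamma\lambda)^2\big)$ voters suffice. Any positive fraction of experts permits recovery, even if the non-experts vote uniformly at random ($\phi_{NE}=1$).

The proof is in Appendix A.1. Under a uniform prior $g$ is symmetric, so $N(\sigma,\rho)/N(\rho,\sigma)$ estimates $f(\sigma)/f(\rho)$. The score $\widehat V(\sigma)$ averages these ratios with weights that do not depend on $\sigma$. It remains to see that $\sigma^\star$ is the most likely vote, which Lemma 2 shows by sorting.

The Partial-SP algorithm of [HMP24] runs SP on each member of a family $S$ of $k$-subsets and aggregates the results. Its aggregation rule is *$t$-consistent* if it returns the true top $t$ alternatives whenever all these results are correct. A union bound over $S$ gives the following.

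**Corollary 1.** *Given at least $48(\gamma\lambda)^{-2}\log\big(2|S|(k!)^2/\delta\big)$ reports on each subset, Partial-SP with a $t$-consistent rule finds the top $t$ alternatives of $\pi^\star$ with probability at least $1-\delta$.*

**Lower bounds.** Proposition 1 shows that the factor $\log(1/\delta)$ is needed. We now turn to $\gamma$ and $q$.

**Proposition 2.** *Let error probabilities be averaged over $\pi^\star$.*

*(a) If $m=k=2$, then $\mu\ge(1-\gamma)/2$, and every rule errs with probability at least $\frac14(1-\gamma^2)^n$.*

*(b) Fix the parameters of the model. Suppose $B>0$ and $B'$ are such that, for every $\delta$, the SP algorithm errs with probability at most $\delta$ once $n\ge B\log(1/\delta)+B'$. Then $B+1\ge1/Q(\rho,\tau)$ for every $\pi^\star$ and all $\rho,\tau$ with $\tau\notin\{\rho,\sigma^\star\}$. In particular,*
$$
B+1\ge\frac{\phi_{NE}^{-(2D-1)}}{k!}\quad\text{if } m=k,\qquad\qquad B+1\ge\frac{\phi_{NE}^{-m/2}}{2}\quad\text{if }k\ge3 .
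$$

**Example 1.** Let $m=k=2$, $p=\eta$, $\phi_{NE}=1-\eta$ and $\phi_E=\eta^2/16$, where $0<\eta<1/2$. Assumption 1 holds because its right side is at most $16\phi_E=\eta^2$. We have $\gamma\le2\eta$ and $\mu\ge\frac12-\eta$.

For $\eta=0.01$ and $\delta=0.1$, the Claim says that $25$ voters suffice. By part (a), every rule errs on $25$ voters with probability greater than $0.24$. Letting $\eta\to0$ shows that the required sample size is unbounded while $\mu\to1/2$, so changing the powers of $k!$, $\mu$ and the logarithm cannot repair the Claim.

Part (b) has two consequences, both of which persist under Assumption 1.

- Take $m=k$, $p=1/4$ and $\phi_E=\phi_{NE}/2\to0$. Then $\gamma\to1$ and $\lambda=\Theta_k(\phi_{NE}^D)$, so $B=\Omega_k(\lambda^{-2+1/D})$. Thus no power of $1/\lambda$ below $2$ works for all $k$.
- Fix $k\ge3$, $p$ and $\phi_{NE}<1$, and let $m$ grow, with $\phi_E$ small enough for Assumption 1. Then $B$ grows exponentially in $m$. Yet $\gamma\ge1-\phi_{NE}$ and $\mu\ge(1-p)(1-\phi_{NE})^k\phi_{NE}^{\binom k2}$ stay bounded away from zero.

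The dependence on $m$ comes from sampling the predictions, and it disappears when they are reported exactly.

**Proposition 3.** *Suppose each voter with vote $\sigma$ reports the whole distribution $g(\cdot\mid\sigma)$, and (1) is evaluated with $\widehat g=g$ over the rankings that received a vote. Then the algorithm returns a most frequent vote. For every $\pi^\star$, this is $\sigma^\star$ with probability at least $1-\delta$ whenever $n\ge4\,k!\,\gamma^{-2}\log(k!/\delta)$.*

## 4 Discussion and Future Work

Two steps in the argument of [HMP24] explain the counterexamples. Its Lemma 1 bounds the deviation of an empirical frequency by $\log(1/\delta)/n^2$, whereas such deviations have order $n^{-1/2}$. The proof of its Lemma 2 moves $\phi_E^{k(k-1)/2}$ from a denominator to a numerator, and concludes that the limiting scores are separated by a factor of $2$. In Example 1 with $\eta=0.01$, their ratio is $(1-\mu)/\mu\le51/49$. Neither point affects the experiments in that paper.

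The proof in [HMP24] also takes the votes to follow the averaged law $\Pr_s(\cdot\mid\sigma^\star)$. Proposition 1 and Theorem 1 hold under that reading too, because the inequalities of our Lemma 2 survive averaging. In that case we also have $q\ge\mu^2/\binom mk^2$. To see this, note that a uniform $\pi\triangleright\tilde\sigma$ has $T$ in its top $k$ places with probability $1/\binom mk$. Given such a center, the observed ranking begins with any prescribed $\sigma$ with probability at least $\mu$. Hence both $f$ and $g$ are at least $\mu/\binom mk$.

Our lower bounds treat the factors of Theorem 1 separately, and we do not claim that their product is optimal. Proposition 3 also shows that, under a uniform prior, exact predictions add nothing to the votes. A finite-sample explanation of the advantage of SP voting seen in experiments therefore calls for a less symmetric model.

# Appendix

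## A Missing Proofs

### A.1 Proof of Theorem 1

*Proof.* By Lemma 2, $\Pr_s(\rho\mid\pi)\ge\lambda$ for all $\rho$ and $\pi$. Since $g(\rho\mid\sigma)$ is an average of such numbers, $q\ge\lambda^2$.

Relabeling the members of $T$ preserves the model. So, under the prior, both $\sigma^\star$ and a single vote are uniform on $\mathcal L(T)$. Bayes' rule gives $\Pr_g(\tilde\sigma\mid\sigma)=\Pr_s(\sigma\mid\tilde\sigma)$, and therefore
$$
g(\rho\mid\sigma)=\sum_{\tilde\sigma}\Pr\nolimits_s(\sigma\mid\tilde\sigma)\Pr\nolimits_s(\rho\mid\tilde\sigma)=g(\sigma\mid\rho),
\qquad
\frac{Q(\sigma,\rho)}{Q(\rho,\sigma)}=\frac{f(\sigma)}{f(\rho)}. \tag{2}
$$

Let $\varepsilon=\gamma/4$. Each of the $(k!)^2$ counts $N(\sigma,\rho)$ is binomial with mean $nQ(\sigma,\rho)\ge nq$. By Lemma 1, all of them lie between $1-\varepsilon$ and $1+\varepsilon$ times their means, except with probability at most $2(k!)^2e^{-\gamma^2qn/48}\le\delta$. Assume that they do. Then all counts are positive, and canceling $N(\sigma)$ in (1) gives
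$$
\widehat V(\sigma)=\sum_\rho\widehat f(\rho)\,\frac{N(\sigma,\rho)}{N(\rho,\sigma)}. \tag{3}
$$

Put $r=\frac{1-\varepsilon}{1+\varepsilon}$, so that $r^2=1-\frac{4\varepsilon}{(1+\varepsilon)^2}>1-\gamma$. For $\tau\ne\sigma^\star$, Lemma 2 gives $f(\tau)<r^2f(\sigma^\star)$. Together with (2), this yields, for every $\rho$,
$$
\frac{N(\tau,\rho)}{N(\rho,\tau)}\ \le\ \frac1r\cdot\frac{f(\tau)}{f(\rho)}\ <\ r\cdot\frac{f(\sigma^\star)}{f(\rho)}\ \le\ \frac{N(\sigma^\star,\rho)}{N(\rho,\sigma^\star)}.
$$
By (3), $\widehat V(\tau)<\widehat V(\sigma^\star)$. ∎

**Lemma 1** (Chernoff bound, [MU05, Corollary 4.6]). *If $X$ is binomial and $0<\varepsilon<1$, then $\Pr(|X-\mathbb EX|\ge\varepsilon\,\mathbb EX)\le2e^{-\varepsilon^2\mathbb EX/3}$.*

### A.2 Separation Lemma

**Lemma 2.** *For every $\pi^\star$, we have $f(\sigma)\ge\lambda$ for all $\sigma$, and $f(\tau)\le(1-\gamma)f(\sigma^\star)$ for all $\tau\ne\sigma^\star$.*

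*Proof.* Number the alternatives in the order $\pi^\star$, so that $d(\pi,\pi^\star)$ counts the inversions of $\pi$. Fix $\sigma$. Given $\pi\triangleright\sigma$, form $\pi'$ by sorting the members of $T$ within the positions they occupy. This is a bijection from the extensions of $\sigma$ to the extensions of $\sigma^\star$. We claim that
$$
d(\sigma,\sigma^\star)\ \le\ d(\pi,\pi^\star)-d(\pi',\pi^\star)\ \le\ D. \tag{4}
$$

The upper bound holds because only pairs meeting $T$ can change order. For the lower bound, bubble sort on $T$ makes $d(\sigma,\sigma^\star)$ exchanges, each of a pair $a<b$ with $b$ ahead of $a$. Such an exchange removes the inversion $\{a,b\}$. An alternative $c$ standing between them loses two inversions if $a<c<b$, and otherwise keeps the same number. No other pair changes order, so each exchange lowers the total by at least one.

Let $f_\phi$ be the law of a vote under a single Mallows model with dispersion $\phi\le1$. Summing over the bijection and using (4),
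$$
\phi^Df_\phi(\sigma^\star)\ \le\ f_\phi(\sigma)\ \le\ \phi^{d(\sigma,\sigma^\star)}f_\phi(\sigma^\star).
$$
Summing the right inequality over $\sigma$ gives $f_\phi(\sigma^\star)\ge1/Z(\phi,k)$. The left inequality then gives $f_\phi(\sigma)\ge\phi^D/Z(\phi,k)$, and so $f(\sigma)\ge\lambda$.

For $\tau\ne\sigma^\star$, the right inequality gives
$$
\begin{aligned}
f(\tau)&\le p\,\phi_Ef_{\phi_E}(\sigma^\star)+(1-p)\,\phi_{NE}f_{\phi_{NE}}(\sigma^\star)\\
&=\phi_{NE}f(\sigma^\star)-p\,(\phi_{NE}-\phi_E)f_{\phi_E}(\sigma^\star)\ \le\ (1-\gamma)f(\sigma^\star).
\end{aligned}
$$
The last step uses $f_{\phi_E}(\sigma^\star)\ge1/Z(\phi_E,k)\ge f(\sigma^\star)/Z(\phi_E,k)$. ∎

### A.3 Proof of Proposition 1

*Proof.* Fix $\sigma_0\in\mathcal L(T)$. By Lemma 2, whatever $\pi^\star$ is, all $n$ votes equal $\sigma_0$ with probability at least $\lambda^n$. Given this event, the predictions are independent draws from $g(\cdot\mid\sigma_0)$. The output of the rule then has a law $\nu$ that does not depend on $\pi^\star$. So the error probability is at least $\lambda^n(1-\nu(\sigma^\star))$, whose average over $\pi^\star$ is $\lambda^n(1-1/k!)\ge\lambda^n/2$.

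The sample size condition of the Claim holds with equality for
$$
\delta_n=2k\exp\Big(-\frac{\mu\,n^2}{10k\,(k!)^2}\Big).
$$
Since $\delta_n<\lambda^n/2$ for all large $n$, its conclusion fails. ∎

### A.4 Proof of Proposition 2

*Proof.* (a) When $m=k=2$, a vote is wrong with probability exactly $\mu$, and
$$
0\le1-2\mu=p\,\frac{1-\phi_E}{1+\phi_E}+(1-p)\,\frac{1-\phi_{NE}}{1+\phi_{NE}}\le p\,\frac{\phi_{NE}-\phi_E}{1+\phi_E}+1-\phi_{NE}=\gamma .
$$
Let $P_0$ and $P_1$ be the laws of the $n$ reports under the two possible truths. Since $g$ is the same under both, $\sum\sqrt{P_0P_1}=\big(2\sqrt{\mu(1-\mu)}\big)^n$. Any rule errs with probability at least $\frac12\sum\min(P_0,P_1)$. By Cauchy–Schwarz and $\sum\max(P_0,P_1)\le2$, this is at least
$$
\tfrac14\Big(\sum\sqrt{P_0P_1}\Big)^2=\tfrac14\big(1-(1-2\mu)^2\big)^n\ge\tfrac14(1-\gamma^2)^n .
$$

(b) Fix $\pi^\star$, $\rho$ and $\tau$, and let $x=Q(\rho,\tau)\in(0,1)$. The event $N(\rho,\tau)=1$ has probability $nx(1-x)^{n-1}$. Given this event, the other $n-1$ reports are independent draws from $Q$ conditioned to avoid $(\rho,\tau)$. By the law of large numbers, there is a constant $c>0$ such that every other count is at least $cn$, with conditional probability tending to $1$.

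In that case all counts are positive. Since $\tau\notin\{\rho,\sigma^\star\}$, identity (3) gives
$$
\widehat V(\tau)\ge\widehat f(\rho)\,N(\tau,\rho)\ge c^2n,\qquad \widehat V(\sigma^\star)\le1/c .
$$
So for large $n$ the average error probability is at least $(1-x)^n/m!$. By hypothesis it is at most $e^{-(n-B')/B}$. Letting $n\to\infty$ gives $1/B\le-\log(1-x)\le x/(1-x)$, and hence $B+1\ge1/x$.

Suppose $m=k$. Take $\tau$ at distance $1$ from $\sigma^\star$, and let $\rho$ be the reverse of $\tau$. Then $d(\rho,\tilde\sigma)+d(\tau,\tilde\sigma)=D$ for all $\tilde\sigma$. Since $\Pr_s(\sigma\mid\tilde\sigma)\le\phi_{NE}^{d(\sigma,\tilde\sigma)}$, we get $f(\rho)\le\phi_{NE}^{D-1}$ and, by (2), $g(\tau\mid\rho)\le k!\,\phi_{NE}^D$. Thus $x\le k!\,\phi_{NE}^{2D-1}$.

Suppose $k\ge3$. Take $\pi^\star$ whose best and worst alternatives both lie in $T$. Let $\rho$ be the reverse of $\sigma^\star$, and let $\tau$ be any third ranking. In an observed ranking, let $X$ count the alternatives ahead of the true best, and let $Y$ count those behind the true worst. Under dispersion $\phi$, each of $X$ and $Y$ takes the value $j\in\{0,\dots,m-1\}$ with probability proportional to $\phi^j$. Each is therefore at least $m/2$ with probability at most $\phi^{m/2}$. The vote $\rho$ forces $X+Y\ge m$, so $x\le f(\rho)\le2\phi_{NE}^{m/2}$. ∎

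### A.5 Proof of Proposition 3

*Proof.* By (2), every ratio in (1) equals $1$, so $\widehat V$ is proportional to $\widehat f$. Fix $\tau\ne\sigma^\star$ and put $s=\sqrt{f(\sigma^\star)/f(\tau)}>1$. By Markov's inequality,
$$
\Pr\big(N(\tau)\ge N(\sigma^\star)\big)\le\mathbb E\,s^{N(\tau)-N(\sigma^\star)}=\Big(1-\big(\sqrt{f(\sigma^\star)}-\sqrt{f(\tau)}\big)^2\Big)^n\le e^{-n\gamma^2/(4\,k!)}.
$$
The last step uses Lemma 2, its consequence $f(\sigma^\star)\ge1/k!$, and $1-\sqrt{1-\gamma}\ge\gamma/2$. A union bound over $\tau$ completes the proof. ∎
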